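\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=6in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OS}{\mathrm{OS}}
\newcommand{\AV}{\mathrm{AV}}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{One-step differentiation of barrier methods\\ is correct on average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step differentiation estimates the Jacobian of a solution map from the last iteration of a solver. It is asymptotically exact for Newton's method and has been observed to work for interior point solvers. We ask whether self-concordance, which explains why barrier methods find the solution, also explains why they find its derivative. It does, but only on average. For every self-concordant barrier and almost every cost and right-hand side, the mean of the one-step Jacobians of the successive stages converges to the true Jacobian, with no complementarity or nondegeneracy assumption. The Jacobians themselves converge for tame barriers but not in general: on the epigraph of a parabola they can follow any smooth positive profile with the correct mean. For smooth solution maps, $N$ stages give an error $O(\sqrt{\log\log N/N})$. This rate is attained, and no estimator built from the same data improves on $N^{-1/2}$.
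\end{abstract}

\section{Introduction}

Convex programs are used as layers of neural networks and as inner problems in bilevel optimization, and both uses require derivatives of the solution with respect to the data \cite{optnet,diffcp}. \emph{One-step differentiation} obtains them by running the solver without recording derivatives and differentiating a single final iteration. Bolte, Pauwels and Vaiter \cite{bpv} proved that this is asymptotically exact for a $C^1$ iteration map whose Jacobian vanishes at the fixed point, such as Newton's map. They also reported six digits of agreement with implicit differentiation for an interior point solver on random quadratic programs.

An interior point method, however, does not iterate one map. It applies Newton's method to a sequence of barrier problems whose weight $\mu$ tends to zero. For fixed $\mu$, the analysis of \cite{bpv} shows that one-step differentiation returns the Jacobian of the central point. It leaves open whether this matrix approaches the Jacobian of the solution. For the solution itself, self-concordance gives a convergence theory valid on every convex set \cite{nn}. We ask what it gives for the derivative.

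\paragraph{Contributions.}
Our main result is that the \emph{mean} of the one-step Jacobians of the stages converges to the true Jacobian for almost every parameter (Theorem~\ref{th:main}). The convex set and its self-concordant barrier are arbitrary. Thus, almost everywhere, one-step Jacobians that converge cannot have a wrong limit. The reason is that the error at weight $\mu$, seen as a function of the parameter, oscillates at scale $\sqrt\mu$. Errors from different stages then cancel like martingale increments.

We show that the mean cannot be dispensed with. On the epigraph of a parabola, the ratio between the one-step Jacobian and the true one can follow any smooth positive profile of mean one (Theorem~\ref{th:osc}). For instance, it can be $1/100$ at $99\%$ of the stages. The same construction shows that the rate in Theorem~\ref{th:main} is exact, and that no other processing of the central points and their Jacobians is essentially faster (Theorem~\ref{th:lower}). In this model, accuracy $\epsilon$ costs of order $\log(1/\epsilon)$ stages for the solution and $\epsilon^{-2}$ stages for its derivative. Two further results concern the last Jacobian, see Table~\ref{tab:summary}.

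\paragraph{Related works.}
One-step differentiation is also known as Jacobian-free backpropagation \cite{jfb}. Convex layers are usually differentiated implicitly, at the solution \cite{optnet,diffcp,dopt} or at a central point \cite{mandi,tracy,arriz}. Our results cover the second choice, which corresponds to exact centering. The use of one interior point iteration for sensitivity analysis appears in \cite{yt,yildirim}, for linear and semidefinite programs.

The closest results concern the derivative of the central path as $\mu\to0$. Fiacco \cite{fiacco} proved that it converges to the derivative of the solution for smooth nonlinear programs, under linear independence, strict complementarity and second-order sufficiency. Sturm and Zhang \cite{sz} proved that derivatives with respect to the right-hand side converge for semidefinite programs with strict complementarity; see \cite{hsz} for linear programs. Regularity conditions of this type are generic for semidefinite and semialgebraic problems \cite{aho,dil}. These derivative results rely on the explicit form of the constraints and of the barrier. We know of no result for general self-concordant barriers, and Theorem~\ref{th:osc} shows that no regularity of the problem alone could give convergence in that generality. Oscillating central paths were built in \cite{curiosities} with Legendre functions. Here the path converges and its derivative oscillates.

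The dyadic martingale argument of Lemma~\ref{lem:lil} is borrowed from the theory of Bloch and Zygmund functions \cite{makarov,ap}. Our contribution is to show that central paths fall within its scope.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Barrier & Parameters & One-step Jacobians & Result\\ \midrule
any & all regular ones & diagonal blocks right up to a factor $16\nu+4$ & Corollary~\ref{cor:worst}\\
any & almost all & their mean tends to the true Jacobian & Theorem~\ref{th:main}\\
tame & almost all & tend to the true Jacobian & Corollary~\ref{cor:tame}\\
some $C^\infty$ ones & an open set & do not tend to the true Jacobian & Theorem~\ref{th:osc}\\
\bottomrule
\end{tabular}
\caption{Asymptotic behavior for a self-concordant barrier with parameter $\nu$. Regular parameters are those at which the solution map is differentiable.}
\label{tab:summary}
\end{table}

\section{One-step differentiation of the barrier method}

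\subsection{Central path, one-step and averaged estimators}

For a parameter $\theta=(c,b)\in\RR^n\times\RR^m=\RR^d$, consider
\begin{equation}\label{eq:pb}
\min_{x\in\X}\quad \tfrac12x^TQx-c^Tx\quad\text{s.t.}\quad Ax=b,
\end{equation}
where $\X\subset\RR^n$ is closed and convex with nonempty interior, $Q\succeq0$, and $A$ is onto. We allow $Q=0$ and $m=0$. The letter $J$ denotes Jacobians with respect to $\theta$, $B(\theta,r)$ is a closed ball, and $\|\xi\|_H^2=\xi^TH\xi$.

A \emph{$\nu$-barrier} for $\X$ is a convex $C^3$ function $\phi$ on $\inte\X$ which tends to $+\infty$ at the boundary and satisfies
\[
|D^3\phi(x)[\xi,\xi,\xi]|\le2\|\xi\|_{\nabla^2\phi(x)}^3,\qquad \langle\nabla\phi(x),\xi\rangle^2\le\nu\|\xi\|^2_{\nabla^2\phi(x)}.
\]

\begin{assumption}[Barrier]\label{ass:barrier}
The function $\phi$ is a $\nu$-barrier for $\X$ and $Q+\nabla^2\phi\succ0$. The set $\Theta\subset\RR^d$ is open and, for all $\theta\in\Theta$ and $\mu>0$, problem \eqref{eq:pb} with $\mu\phi$ added to its objective has a minimizer $x_\mu(\theta)$.
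\end{assumption}

\begin{example}
If $\X$ is bounded or $Q\succ0$, any $\nu$-barrier satisfies Assumption~\ref{ass:barrier} with $\Theta=\RR^n\times A(\inte\X)$. This includes strictly feasible quadratic programs of the form used in \cite{bpv}.
\end{example}

Set $H_\mu(x)=Q+\mu\nabla^2\phi(x)$. We use three standard consequences of self-concordance \cite{nn}:
\begin{align}
&|D^3\phi(x)[\xi_1,\xi_2,\xi_3]|\le2\textstyle\prod_i\|\xi_i\|_{\nabla^2\phi(x)},\label{eq:sc1}\\
&\langle\nabla\phi(x),x'-x\rangle\le\nu\quad\text{for all }x'\in\X,\label{eq:sc2}\\
&(1-\delta)^2H_\mu(x)\preceq H_\mu(x')\preceq(1-\delta)^{-2}H_\mu(x)\quad\text{if }\|x'-x\|_{H_\mu(x)}\le\delta\sqrt\mu,\ \delta<1.\label{eq:sc3}
\end{align}
For $z=(x,y)$, let $L_\mu(z)=\frac12x^TQx+\mu\phi(x)+y^TAx$. The point $x_\mu$ and its multiplier $y_\mu$ form the unique solution $z_\mu(\theta)$ of $\nabla L_\mu(z)=\theta$, a $C^2$ function of $(\theta,\mu)$. Newton's map for this equation and its Jacobian in $\theta$ are
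\[
F_\mu(z,\theta)=z-\nabla^2L_\mu(z)^{-1}(\nabla L_\mu(z)-\theta),\qquad
JF_\mu(z,\theta)=\begin{pmatrix}H_\mu(x)&A^T\\A&0\end{pmatrix}^{-1}.
\]
In particular $JF_\mu(z,\theta)=Jz_\mu(\theta)$ at $z=z_\mu(\theta)$, in agreement with \cite{bpv}. Stage $k=1,2,\dots$ of the barrier method is implemented as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
\texttt{stop\_gradient} & compute $\tilde z_k\approx z_{\mu_k}(\theta)$, for instance by damped Newton steps\\
\texttt{with\_gradient} & $z_k=F_{\mu_k}(\tilde z_k,\theta)$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{one-step} and \emph{averaged} estimators are
\[
J^\OS_k=JF_{\mu_k}(\tilde z_k,\theta),\qquad J^\AV_N=\frac1N\sum_{k=1}^NJ^\OS_k.
\]

\begin{assumption}[Schedule and centering]\label{ass:algo}
The weights $\mu_k>0$ do not depend on $\theta$, and $\mu_{k+1}\le q\mu_k$ for some $q<1$. The centering errors $\delta_k=\mu_k^{-1/2}\|\tilde x_k-x_{\mu_k}\|_{H_{\mu_k}(x_{\mu_k})}$ are at most $1/4$ and tend to $0$.
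\end{assumption}

Both assumptions are in force from now on. Let $Z(\theta)$ be the set of primal-dual solutions of \eqref{eq:pb}: the pairs $(x,y)$ such that $x\in\X$, $Ax=b$, and $c-Qx-A^Ty$ is normal to $\X$ at $x$. We call $\theta\in\Theta$ \emph{regular} if $Z(\theta)$ is a singleton $\{\bar z(\theta)\}$ and, for some matrix $J\bar z(\theta)$,
\[
\sup_{z\in Z(\theta+h)}\|z-\bar z(\theta)-J\bar z(\theta)h\|=o(\|h\|).
\]
This only says that there is a Jacobian to estimate. Let $\Sigma=\operatorname{diag}(I_n,-I_m)$.

\begin{lemma}\label{lem:mono}
For $\theta,\theta'\in\Theta$, $\mu>0$ and $z'\in Z(\theta')$,
\begin{equation}\label{eq:mono}
\langle\Sigma(z_\mu(\theta)-z'),\theta'-\theta\rangle\le\nu\mu.
\end{equation}
Moreover, $Z$ has nonempty values on $\Theta$, and almost every $\theta\in\Theta$ is regular.
\end{lemma}
\begin{proof}
Let $z=z_\mu(\theta)$ if $\mu>0$, and $z\in Z(\theta)$ if $\mu=0$. By \eqref{eq:sc2} or by normality, $s=c-Qx-A^Ty$ satisfies
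\begin{equation}\label{eq:normal}
\langle s,x''-x\rangle\le\nu\mu\quad\text{for all }x''\in\X.
\end{equation}
With the same notation for $(\theta',\mu')$,
\[
\langle\Sigma(z-z'),\theta-\theta'\rangle=\|x-x'\|_Q^2+\langle s-s',x-x'\rangle\ge-\nu(\mu+\mu').
\]
The case $\mu'=0$ is \eqref{eq:mono}. Taking $\mu'=1$ and moving $\theta'$ slightly along each coordinate axis, in both directions, shows that $z_\mu(\theta)$ is bounded as $\mu\to0$. Its cluster points lie in $Z(\theta)$ by \eqref{eq:normal}. The case $\mu=\mu'=0$ shows that $\Sigma Z$ is monotone. By Mignot's theorem \cite{mignot}, \cite[Chapter 12]{rw}, a maximal monotone map is differentiable, in the sense above, at almost every interior point of its domain. Apply it to a maximal extension of $\Sigma Z$.
\end{proof}

\subsection{Approximation analysis of a single stage}

The estimates for one stage involve a single quantity,
\[
\kappa_\mu(\theta)=\max_{\|h\|=1}\|Jx_\mu(\theta)h\|_{H_\mu(x_\mu(\theta))}.
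\]

\begin{lemma}\label{lem:stage}
Let $\theta\in\Theta$, $\mu>0$, $r=\sqrt\mu$, $H=H_\mu(x_\mu(\theta))$ and $\kappa=\kappa_\mu(\theta)$. For $h\in\RR^d$, set $a=\langle\Sigma Jz_\mu(\theta)h,h\rangle$.
\begin{enumerate}
\item[(i)] We have $a=\|Jx_\mu(\theta)h\|_H^2$ and $\|D^2z_\mu(\theta)\|\le2\kappa^3/r$.
\item[(ii)] If $t>0$ and $\Theta$ contains the segment $[\theta-trh,\theta+trh]$, then
\[
\frac{at}{1+t\sqrt a}\le\frac{\langle\Sigma(z_\mu(\theta+trh)-z_\mu(\theta-trh)),h\rangle}{2r}\le\frac{at}{1-t\sqrt a},
\]
where the upper bound requires $t\sqrt a<1$.
\item[(iii)] If $\tilde z=(\tilde x,\tilde y)$ and $\|\tilde x-x_\mu(\theta)\|_H\le\delta r$ with $\delta\le1/4$, then
\[
\|JF_\mu(\tilde z,\theta)-Jz_\mu(\theta)\|_\op\le12\delta\kappa^2,\qquad\|F_\mu(\tilde z,\theta)-z_\mu(\theta)\|\le24\delta^2\kappa r.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $h=(h_c,h_b)$ and $Jz_\mu h=(\xi_h,\eta_h)$. Then $H\xi_h+A^T\eta_h=h_c$ and $A\xi_h=h_b$, so $a=\xi_h^Th_c-\eta_h^Th_b=\|\xi_h\|_H^2$. Differentiate $\nabla L_\mu(z_\mu(\theta))=\theta$ twice and use the symmetry of $Jz_\mu$, then \eqref{eq:sc1} and $\mu\nabla^2\phi\preceq H$:
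\begin{equation}\label{eq:third}
|\langle D^2z_\mu[h,h'],h''\rangle|=\mu|D^3\phi(x_\mu)[\xi_h,\xi_{h'},\xi_{h''}]|\le\frac2r\|\xi_h\|_H\|\xi_{h'}\|_H\|\xi_{h''}\|_H.
\end{equation}

(ii) Since $Jz_\mu$ is symmetric, (i) gives $\|\xi_{\Sigma h}\|_H=\|\xi_h\|_H$. By \eqref{eq:third} with $h'=h$ and $h''=\Sigma h$, the function $\alpha(s)=\langle\Sigma z_\mu(\theta+sh),h\rangle$ satisfies $\alpha'\ge0$ and $|\alpha''|\le2(\alpha')^{3/2}/r$. Hence either $\alpha'\equiv0$, or $\alpha'>0$ and $(\alpha')^{-1/2}$ is $1/r$ Lipschitz. In both cases
\[
a(1+|s|\sqrt a/r)^{-2}\le\alpha'(s)\le a(1-|s|\sqrt a/r)^{-2},
\]
the upper bound holding for $|s|\sqrt a<r$. Integrate over $[-tr,tr]$.

(iii) By \eqref{eq:sc3}, on the segment $[\tilde x,x_\mu]$ we have $H_\mu\succeq H/2$ and $-4\delta H\preceq H_\mu-H\preceq4\delta H$. Let $\tilde H=H_\mu(\tilde x)$, $\tilde J=JF_\mu(\tilde z,\theta)$, and let $\tilde\xi_h$ be the first block of $\tilde Jh$. The vector $e=\tilde\xi_h-\xi_h$ lies in $\ker A$, and $\tilde H\tilde\xi_h-H\xi_h$ lies in the range of $A^T$. Thus $e^T\tilde He=e^T(H-\tilde H)\xi_h$, which gives $\|e\|_H\le8\delta\|\xi_h\|_H$ and $\|\tilde\xi_h\|_H\le3\kappa\|h\|$. The two bounds follow from the identities
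\begin{align*}
\langle(\tilde J-Jz_\mu)h',h\rangle&=\tilde\xi_h^T(H-\tilde H)\xi_{h'},\\
\langle F_\mu(\tilde z,\theta)-z_\mu,h\rangle&=\int_0^1\tilde\xi_h^T\big(H_\mu(\tilde x+s(x_\mu-\tilde x))-\tilde H\big)(x_\mu-\tilde x)\,ds.\qedhere
\end{align*}
\end{proof}

We say that $\theta$ is \emph{$M$-calm} if $B(\theta,1/M)\subset\Theta$, $Z(\theta)=\{\bar z(\theta)\}$, and $\|z'-\bar z(\theta)\|\le M\|\theta'-\theta\|$ for all $\theta'\in B(\theta,1/M)$ and $z'\in Z(\theta')$. Every regular parameter is $M$-calm for some integer $M$. The next lemma turns this property of one point into bounds on a ball of radius proportional to $\sqrt\mu$.

\begin{lemma}\label{lem:scale}
Let $\theta$ be $M$-calm and $r=\sqrt\mu\le1/(3M)$. There is a constant $C$, depending only on $\nu$ and $M$, such that on $B(\theta,r/2)$
\[
\|z_\mu-\bar z(\theta)\|\le Cr,\qquad\|Jz_\mu\|_\op\le C,\qquad\|D^2z_\mu\|\le C/r,\qquad\kappa_\mu\le C.
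\]
\end{lemma}
\begin{proof}
Let $\Lambda=\nu+3M$, $\theta'\in B(\theta,2r)$, $\|h\|=1$ and $z''\in Z(\theta'+rh)$. By \eqref{eq:mono}, $\langle\Sigma(z_\mu(\theta')-z''),h\rangle\le\nu r$, while $\|z''-\bar z(\theta)\|\le3Mr$. As $h$ is arbitrary, $\|z_\mu-\bar z(\theta)\|\le\Lambda r$ on $B(\theta,2r)$.

At a point of $B(\theta,r)$, Lemma~\ref{lem:stage}(ii) with $t=1$ now gives $\sqrt a-1\le a/(1+\sqrt a)\le\Lambda$ for every unit vector $h$. By Lemma~\ref{lem:stage}(i), $\kappa_\mu\le\Lambda+1$ and $\|D^2z_\mu\|\le2(\Lambda+1)^3/r$ on that ball. Taylor's formula with a step of length $r/2$ then gives $\|Jz_\mu\|_\op\le4\Lambda+(\Lambda+1)^3/2$ on $B(\theta,r/2)$.
\end{proof}

Lemmas~\ref{lem:stage} and \ref{lem:scale} show that, at every regular $\theta$,
\begin{equation}\label{eq:basic}
z_k=\bar z(\theta)+O(\sqrt{\mu_k}),\qquad J^\OS_k=Jz_{\mu_k}(\theta)+O(\delta_k),\qquad\sup_k\|J^\OS_k\|_\op<\infty.
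\end{equation}
The diagonal blocks $\partial x/\partial c$ and $\partial y/\partial b$ also have the right size in every direction. This is proved in Appendix~\ref{app:proofs}.

\begin{corollary}[Bounded distortion]\label{cor:worst}
Let $\theta$ be regular, $h\in\RR^d$ and $\bar a=\langle\Sigma J\bar z(\theta)h,h\rangle$. Every cluster point $a$ of $\langle\Sigma J^\OS_kh,h\rangle$ satisfies $\bar a/(16\nu+4)\le a\le(16\nu+4)\bar a$.
\end{corollary}

\begin{example}[A wrong limit]\label{ex:redundant}
Let $Q=0$, $m=0$ and $\X=\{x\in\RR^2:x_2\ge x_1^2/2\}$, so that $\bar x_1=c_1/|c_2|$ for $c_2<0$. For an integer $\nu\ge2$, take the $\nu$-barrier $-\log(x_2-x_1^2/2)-(\nu-1)\log x_2$. At $c=(0,-1)$ we find $x_\mu=(0,\nu\mu)$ and $\partial x_{\mu,1}/\partial c_1=\nu$ for every $\mu$, whereas $\partial\bar x_1/\partial c_1=1$. The upper bound in Corollary~\ref{cor:worst} therefore has the right order. Moreover, a convergence result must exclude some regular parameters, even for logarithmic barriers.
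\end{example}

\subsection{Convergence of the averaged estimator}

Lemma~\ref{lem:scale} suggests an error of size $r$ with second derivative of size $1/r$. The first derivative of such a function need not be small, as $r\sin(\theta/r)$ shows. These derivatives do cancel across separated scales.

\begin{lemma}\label{lem:lil}
Let $0<r_{k+1}\le\sqrt q\,r_k$ with $q<1$, and let $f_k\in C^2(\RR^d)$ satisfy $|f_k|\le Cr_k$ and $\|\nabla^2f_k\|_\op\le C/r_k$. Then $\sum_{k\le N}\nabla f_k(\theta)=O(\sqrt{N\log\log N})$ for almost every $\theta$.
\end{lemma}
\begin{proof}
We may assume $r_1\le1$, and we work on a unit cube with Lebesgue measure. Fix a coordinate $i$. Taylor's formula gives $|\partial_if_k|\le3C$. Let $\EE_N$ denote averaging over the dyadic subcubes whose side lies in $(r_N/2,r_N]$. Integration along coordinate $i$ and the Hessian bound give, respectively,
\[
|\EE_N\partial_if_k|\le4C\,r_k/r_N,\qquad|\EE_N\partial_if_k-\partial_if_k|\le\sqrt d\,C\,r_N/r_k.
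\]
Use the first bound for $k>N$ and the second for $k\le N$. The series $S_N=\sum_{k\ge1}\EE_N\partial_if_k$ converges uniformly, and $|S_N-\sum_{k\le N}\partial_if_k|\le C'$ with $C'$ independent of $N$. The partitions are nested, so $(S_N)$ is a martingale, with increments bounded by $K=2C'+3C$. By the maximal Azuma--Hoeffding inequality, the event $\max_{N\le2^j}|S_N-S_1|\ge2K\sqrt{2^j\log j}$ has probability at most $2j^{-2}$. The Borel--Cantelli lemma concludes.
\end{proof}

\begin{theorem}[Correctness on average]\label{th:main}
Under Assumptions~\ref{ass:barrier} and \ref{ass:algo}, for almost every $\theta\in\Theta$,
\[
J^\AV_N\to J\bar z(\theta)\quad\text{as }N\to\infty.
\]
If $Z$ is single valued with a H\"older continuous Jacobian on an open set $\mathcal U\subset\Theta$, then for almost every $\theta\in\mathcal U$,
\[
\|J^\AV_N-J\bar z(\theta)\|_\op=O\bigg(\sqrt{\frac{\log\log N}{N}}+\frac1N\sum_{k=1}^N\delta_k\bigg).
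\]
The exceptional sets do not depend on the choice of the points $\tilde z_k$.
\end{theorem}
\begin{proof}
By \eqref{eq:basic} we may replace $J_k^\OS$ by $Jz_{\mu_k}(\theta)$. Set $r_k=\sqrt{\mu_k}$. The set of regular parameters is a countable union of sets $G$, each of which consists of $M$-calm points and has diameter at most $1/M$, for some $M$. By Lemma~\ref{lem:mono}, it suffices to treat one such $G$.

The map $\bar z$ is $M$ Lipschitz on $G$. Extend it to a Lipschitz map $\zeta\colon\RR^d\to\RR^d$, and let $\zeta_k$ be the mollification of $\zeta$ at scale $r_k$ by a fixed smooth kernel supported in the unit ball. With constants independent of $k$,
\[
\|\zeta_k-\zeta\|\le Cr_k,\qquad\|J\zeta_k\|_\op\le C,\qquad\|D^2\zeta_k\|\le C/r_k.
\]
Let $\chi_k$ be the mollification at scale $r_k/8$ of the indicator of the open $r_k/4$ neighborhood of $G$. It equals $1$ near $G$, vanishes at distance more than $3r_k/8$ from $G$, and satisfies $\|D^j\chi_k\|\le Cr_k^{-j}$ for $j\le2$. For $r_k\le1/(3M)$, define
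\[
f_k=\chi_k\,(z_{\mu_k}-\zeta_k),
\]
extended by zero to $\RR^d$. Each point of the support of $\chi_k$ is interior to a ball $B(\theta,r_k/2)$ with $\theta\in G$, and $\zeta(\theta)=\bar z(\theta)$. Lemma~\ref{lem:scale} and Leibniz's rule therefore give $\|f_k\|\le Cr_k$ and $\|D^2f_k\|\le C/r_k$ on $\RR^d$. On $G$ we have $Jz_{\mu_k}=J\zeta_k+Jf_k$. Applying Lemma~\ref{lem:lil} to each component of $f_k$, we get almost everywhere on $G$
\begin{equation}\label{eq:split}
\frac1N\sum_{k=1}^NJz_{\mu_k}=\frac1N\sum_{k=1}^NJ\zeta_k+O\bigg(\sqrt{\frac{\log\log N}N}\bigg).
\end{equation}
By the theorems of Rademacher and Lebesgue, $J\zeta_k\to J\zeta$ almost everywhere. Almost every point of $G$ is a density point of its closure, so the tangent cone to $G$ there is $\RR^d$. Since $\zeta=\bar z$ on $G$, we have $J\zeta=J\bar z$ at each such point where $\zeta$ is differentiable. This proves the first claim.

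For the second, take for $G$ a small closed ball in $\mathcal U$ and choose $\zeta$ equal to $\bar z$ near $G$. Then $\|J\zeta_k-J\bar z\|_\op=O(r_k^\gamma)$ on $G$, where $\gamma$ is the H\"older exponent. These terms are summable, so \eqref{eq:split} gives the rate.
\end{proof}

\begin{corollary}[No wrong limit, hypergradients]\label{cor:hyper}
For almost every $\theta\in\Theta$, the matrix $J\bar z(\theta)$ lies in the convex hull of the cluster points of $(J_k^\OS)$. In particular, if this sequence converges, its limit is $J\bar z(\theta)$. Furthermore, for every $g\in C^1(\RR^d)$,
\[
\frac1N\sum_{k=1}^N(J_k^\OS)^T\nabla g(z_k)\to J\bar z(\theta)^T\nabla g(\bar z(\theta)).
\]
\end{corollary}
\begin{proof}
The means of a bounded sequence approach the convex hull of its cluster points, and $\nabla g(z_k)\to\nabla g(\bar z(\theta))$. Both claims thus follow from \eqref{eq:basic} and Theorem~\ref{th:main}.
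\end{proof}

This mean can be accumulated during the run. Each stage adds one solve with a matrix that has already been factorized.

\begin{remark}[Derivatives in $Q$ and $A$]
A perturbation of $Q$ and $A$ adds a term $Ez$ to $\nabla L_\mu(z)$, with $E$ symmetric. The perturbed solutions are characterized by $z\in Z(\theta-Ez)$. At a regular $\theta$, those that stay bounded as $E\to0$ therefore equal $\bar z-J\bar z\,E\bar z+o(\|E\|)$. The derivative of the last Newton step in the direction $E$ is $-J_k^\OS Ez_k$. Since $z_k\to\bar z$, averaging also recovers these derivatives, for the same parameters $\theta$.
\end{remark}

\begin{remark}[Centering is needed]
Take the problem of Example~\ref{ex:redundant} with $\phi=-\log s$, where $s=x_2-x_1^2/2$, and $c=\sigma(t,-1)$, $\sigma>0$. Newton's map preserves the line $x_1=t$ and sends $\rho=\sigma s/\mu$ to $\rho(2-\rho)$. The one-step estimate of $\partial\bar x_1/\partial c_1$ is $\rho$ times the true value. With $\mu_{k+1}=q\mu_k$ and one Newton step per stage, the value $\rho=2-q$ repeats at every stage. Then $\delta_k=1-q$ does not vanish, and averaging does not remove the bias.
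\end{remark}

\subsection{Tame barriers}

We call $\phi$ \emph{tame} if it is definable in an o-minimal structure on the real field \cite{vdd}. The usual barriers for polyhedra and for the second-order, semidefinite, exponential and power cones are tame. For such a barrier and a regular $\theta$, the map $\mu\mapsto Jz_\mu(\theta)$ is definable and bounded near $0$, so it has a limit. Corollary~\ref{cor:hyper} identifies this limit almost everywhere. Appendix~\ref{app:proofs} adds a rate.

\begin{corollary}[Tame barriers need no averaging]\label{cor:tame}
If $\phi$ is tame, then for almost every $\theta\in\Theta$,
\[
\|J_k^\OS-J\bar z(\theta)\|_\op=O\big(\mu_k\log(1/\mu_k)+\delta_k\big).
\]
The logarithm can be removed if $\nabla\phi$ is semialgebraic.
\end{corollary}

For linear and semidefinite programs with their standard barriers, this is the behavior expected from generic nondegeneracy \cite{aho,dil}. The corollary holds for any tame barrier, however redundant its description of $\X$.

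\section{Averaging is necessary and its rate is optimal}

In this section $n=2$, $m=0$, $Q=0$ and $\mu_k=4^{-k}$. We write the parameter as $c=\sigma(t,-1)$ and let it range over $\Theta=\RR\times(-3/2,-2/3)$. Given a quadratic polynomial $V$ on $\RR$ with $V''>0$ and convex conjugate $V^*$, let $\X_V=\{x:x_2\ge V^*(x_1)\}$. This is the epigraph of a parabola, and the solution map is analytic:
\begin{equation}\label{eq:sol}
\bar x(c)=\big(V'(t),\ tV'(t)-V(t)\big).
\end{equation}

\subsection{Barriers with a prescribed central path}

We build barriers for which each stage sees a different perturbation of $V$.

\begin{lemma}\label{lem:build}
For every $K\ge1$ there are $\nu,\beta>0$ and an integer $\ell$ with the following property. Let $V$ be as above and let $W_k$, $k\in\mathbb Z$, be $1$-periodic $C^\infty$ functions such that
\[
1/K\le V''\le K,\qquad V''+W_k''\ge1/K,\qquad\|W_k\|_{C^3}\le K.
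\]
Set $V_k(t)=V(t)+(\beta2^k)^{-2}W_k(\beta2^kt)$. Then $\X_V$ has a $C^\infty$ $\nu$-barrier satisfying Assumption~\ref{ass:barrier} such that, for all $k$ and all $c\in\Theta$,
\begin{equation}\label{eq:path}
x_{\mu_k}(c)=\big(V_k'(t),\ tV_k'(t)-V_k(t)+4^\ell\mu_k/\sigma\big).
\end{equation}
\end{lemma}
\begin{proof}
We construct the conjugate of the barrier. Fix a smooth $\chi\colon\RR\to[0,1]$ with compact support in $(1/2,2)$, equal to $1$ on $[2/3,3/2]$. For $\omega$ and $\ell$ to be chosen, define on the half-plane $\tau>0$
\[
\Phi(p,\tau)=\tau V(p/\tau)-\log\tau+\sum_{j\in\mathbb Z}\chi(4^{-j}\tau)\,\frac{\tau}{(\omega2^j)^2}\,W_{j+\ell}(\omega2^jp/\tau).
\]
Near any point, at most one term of the sum is nonzero. We claim that for suitable $\omega$ and $C$, depending only on $K$, we have at every point $v$ and for every $e\in\RR^2$
\begin{equation}\label{eq:dualsc}
\nabla^2\Phi(v)\succ0,\qquad|D^3\Phi(v)[e,e,e]|\le C\|e\|_{\nabla^2\Phi(v)}^3,\qquad\|v\|^2_{\nabla^2\Phi(v)}\le C.
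\end{equation}
These properties are unaffected by linear changes of variables and by adding affine functions. Given $v=(p_0,\tau_0)$, choose $j$ with $4^{-j}\tau_0\in[1/2,2]$, and substitute $\tau=4^j\tau'$, $p=2^jp'+p_0\tau/\tau_0$. The point $v$ now has $p'=0$ and $\tau'\in[1/2,2]$. Near it, up to an affine function,
\[
\Phi=\frac{V''p'^2}{2\tau'}-\log\tau'+\frac{\tau'\chi(\tau')}{\omega^2}\,W_{j+\ell}\Big(s_0+\frac{\omega p'}{\tau'}\Big),\qquad s_0=\omega2^jp_0/\tau_0.
\]
At $p'=0$, with constants depending only on $K$,
\[
\partial^2_{p'p'}\Phi=\frac{V''+\chi(\tau')W_{j+\ell}''(s_0)}{\tau'}\ge\frac1{2K},\qquad
\partial^2_{p'\tau'}\Phi=O(\omega^{-1}),\qquad
\partial^2_{\tau'\tau'}\Phi=\frac1{\tau'^2}+O(\omega^{-2}).
\]
Fix $\omega$ so large that this Hessian is at least $I/(8K)$. All second and third derivatives at that point are then bounded in terms of $K$, which proves \eqref{eq:dualsc}.

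Let $\psi(x)=\sup_{p\in\RR,\tau>0}\{px_1-\tau x_2-\Phi(p,\tau)\}$. Without the sum in $\Phi$, this would be $-1-\log(x_2-V^*(x_1))$ on $\inte\X_V$ and $+\infty$ elsewhere. The sum is bounded, so $\psi$ has domain $\inte\X_V$ and blows up at its boundary. The function $\Phi$ is smooth, has a positive definite Hessian and blows up at $\tau=0$, so it is of Legendre type. By \cite[Theorem 26.5]{rock}, the relation $(x_1,-x_2)=\nabla\Phi(p,\tau)$ is a diffeomorphism between the half-plane and $\inte\X_V$, with inverse $(p,-\tau)=\nabla\psi(x)$. If the tangent vectors $e$ at $v$ and $\xi$ at $x$ correspond under it, then
\[
D\psi[\xi]=D^2\Phi[v,e],\qquad D^2\psi[\xi,\xi]=D^2\Phi[e,e],\qquad D^3\psi[\xi,\xi,\xi]=-D^3\Phi[e,e,e].
\]
Choose $\ell$ with $2^\ell\ge C/2$. By \eqref{eq:dualsc} and the Cauchy--Schwarz inequality, $\phi=4^\ell\psi$ is a $\nu$-barrier with $\nu=4^\ell C$.

The equation $\mu\nabla\phi(x)=c$ is solvable for every $\mu>0$ and $c\in\Theta$. For $\mu=\mu_k$ it means $\tau=4^{k-\ell}\sigma$ and $p=\tau t$. With $\beta=\omega2^{-\ell}$, we have $\Phi=\tau V_k(p/\tau)-\log\tau$ near this point, and its gradient gives \eqref{eq:path}.
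\end{proof}

\subsection{Oscillation of the one-step estimator}

\begin{theorem}[Every profile of mean one occurs]\label{th:osc}
Let $w$ be a positive $1$-periodic $C^\infty$ function with $\int_0^1w=1$. There are $\beta>0$ and a $C^\infty$ self-concordant barrier for $\{x:x_2\ge x_1^2/2\}$ such that, for every $c=\sigma(t,-1)\in\Theta$,
\[
J_k^\OS=w(\beta2^kt)\,J\bar x(c)+O(\mu_k+\delta_k).
\]
\end{theorem}
\begin{proof}
Since $w-1$ has mean zero, it equals $W''$ for some $1$-periodic $W$. Apply Lemma~\ref{lem:build} with $V(t)=t^2/2$ and $W_k=W$. The derivatives in $t$ of \eqref{eq:sol} and \eqref{eq:path} are $(1,t)$ and $w(\beta2^kt)(1,t)$. Their derivatives in $\sigma$ are $0$ and $O(\mu_k)$. Conclude with \eqref{eq:basic}.
\end{proof}

\begin{example}[Wrong at most stages]
Take $w=1/100$ on $[0,0.99]$. The doubling map modulo $1$ is ergodic. For almost every $c$, we thus have $J_k^\OS\to J\bar x(c)/100$ along a set of stages of density $0.99$. The remaining stages restore the mean.
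\end{example}

\begin{example}[The exact rate]
Take $w(s)=1+\frac12\cos2\pi s$ and $\delta_k=0$. Since $\cos2u=2\cos^2u-1$, the sequence $w(\beta2^kt)$ cannot tend to $1$. Hence $J_k^\OS\to J\bar x(c)$ holds for \emph{no} $c\in\Theta$. The law of the iterated logarithm for lacunary series \cite{eg,weiss} states that $\limsup_N|\sum_{k\le N}\cos(2\pi2^ks)|/\sqrt{N\log\log N}=1$ for almost every $s$. Therefore, for almost every $c$,
\[
\limsup_{N\to\infty}\sqrt{\frac N{\log\log N}}\,\|J_N^\AV-J\bar x(c)\|_\op=\frac12\|J\bar x(c)\|_\op>0.
\]
\end{example}

\subsection{A lower bound for other estimators}

One could hope to beat the mean by extrapolation, by a median, or by using the central points as well. Consider any Borel function $\hat J$ of the data
\begin{equation}\label{eq:data}
\big(c,\ (x_{\mu_k}(c),\,Jx_{\mu_k}(c))_{1\le k\le N}\big)\in\RR^{2+6N}.
\end{equation}
These data determine the gradient and Hessian of the barrier at the first $N$ central points. They do not include runs at other parameters.

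\begin{theorem}\label{th:lower}
There are $\nu,\epsilon>0$ such that, for every $N\ge1$ and every such $\hat J$, one can find $V$ with $|V''-1|\le1/20$ and a $\nu$-barrier for $\X_V$ for which
\[
\|\hat J-J\bar x(c)\|_\op\ge\epsilon/\sqrt N
\]
on at least one quarter, in measure, of the parameters $c\in[0,1]\times(-3/2,-2/3)$.
\end{theorem}
\begin{proof}
We use Le Cam's two-point argument. Let $V(t)=\frac12(1+a_2)t^2+a_1t+a_0$ and
\[
W_k(s)=\frac1{4\pi^2}\sum_{j=1}^2\big(a_{k,j}\cos2\pi js+a'_{k,j}\sin2\pi js\big),\qquad1\le k\le N,
\]
with $W_k=0$ for other $k$. Draw the $4N+3$ coefficients independently with density $\varrho^2$, where $\varrho\ge0$ is a fixed Lipschitz function supported in $[-1/20,1/20]$, and call their joint law $P$. On its support $|W_k''|\le1/2$, so Lemma~\ref{lem:build} applies with an absolute constant $K$. Outside the support, define the data \eqref{eq:data} by formula \eqref{eq:path}.

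Fix $c=\sigma(t,-1)$ and $\lambda>0$, and let $s_k=\beta2^kt$. Add $\frac\lambda2(\cdot-t)^2$ to $V$, and for $1\le k\le N$ add
\[
\frac\lambda{12\pi^2}\big(\cos4\pi(\cdot-s_k)-\cos2\pi(\cdot-s_k)\big)
\]
to $W_k$. This increases $V''$ by $\lambda$ and leaves $V_k(t)$, $V_k'(t)$ and $V_k''(t)$ unchanged. By \eqref{eq:path}, the data at $c$ are unchanged. The operation translates the coefficients by a fixed vector $\Delta$ with $\|\Delta\|\le C\lambda\sqrt N$, where $C$ is absolute because $0\le t\le3/2$.

The squared Hellinger distance is subadditive for product measures, and $\|\varrho(\cdot+u)-\varrho\|_{L^2}\le|u|\,\|\varrho'\|_{L^2}$. The total variation distance between $P$ and its translate is therefore at most $\|\varrho'\|_{L^2}\|\Delta\|$. This is at most $1/2$ for $\lambda=3\epsilon/\sqrt N$ and a small absolute $\epsilon$.

Let $S$ be the set of coefficients for which $|\sigma\hat J_{11}-V''|<\lambda/2$. It is disjoint from $S+\Delta$, so $1\ge P(S)+P(S+\Delta)\ge2P(S)-1/2$, and $P(S)\le3/4$. Since $\partial\bar x_1/\partial c_1=V''/\sigma$ and $\sigma<3/2$, the error outside $S$ is at least $\lambda/3=\epsilon/\sqrt N$. For every $c$ this happens with probability at least $1/4$. Fubini's theorem gives coefficients in the support of $P$ for which it happens for a quarter of the parameters.
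\end{proof}

\section{Conclusion}

Self-concordance controls the mean of the one-step Jacobians of a barrier method, and nothing stronger holds for the last Jacobian than a bounded distortion. The mean is correct almost everywhere on any convex set, and for smooth solution maps it converges at the rate of the law of the iterated logarithm. The fast convergence obtained with the usual barriers relies on additional structure, and tameness is enough. Our analysis covers schedules fixed in advance and increasingly accurate centering. It does not cover primal-dual solvers with adaptive weights and damped steps, such as the one tested in \cite{bpv}. Whether a weighted mean is correct for them on general cones remains open.

\appendix
\section{Proofs of Corollaries~\ref{cor:worst} and \ref{cor:tame}}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Monotonicity of $\Sigma Z$ gives $\bar a\ge0$. Let $r=\sqrt\mu$ and fix $t\in\RR$, $s>0$. Apply \eqref{eq:mono} at the parameters $\theta+trh$ and $\theta+(t\pm s)rh$, and expand $Z$ at $\theta$:
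\[
\limsup_{\mu\to0}\Big|\frac1r\langle\Sigma(z_\mu(\theta+trh)-\bar z(\theta)),h\rangle-\bar at\Big|\le\bar as+\frac\nu s.
\]
The infimum of the right-hand side over $s$ is $2\sqrt{\nu\bar a}$. By \eqref{eq:basic}, $a$ is a cluster point of $\langle\Sigma Jz_{\mu_k}(\theta)h,h\rangle$. Passing to the limit in Lemma~\ref{lem:stage}(ii) gives, for $t>0$,
\[
\frac{at}{1+t\sqrt a}\le\bar at+2\sqrt{\nu\bar a},\qquad\text{and}\qquad\bar at-2\sqrt{\nu\bar a}\le\frac{at}{1-t\sqrt a}\quad\text{if }t\sqrt a<1.
\]
If $a=0$, letting $t\to\infty$ in the second inequality gives $\bar a=0$. Otherwise, take $t=1/\sqrt a$ in the first and $t=1/(2\sqrt a)$ in the second:
\[
a\le2\bar a+4\sqrt{\nu a\bar a},\qquad\bar a\le2a+4\sqrt{\nu a\bar a}.
\]
Conclude with $4\sqrt{\nu a\bar a}\le a/2+8\nu\bar a$ and the same inequality with $a$ and $\bar a$ exchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tame}]
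We use three facts from \cite{vdd}. A definable function of one variable has one-sided limits in $[-\infty,\infty]$. A definable function on a definable subset of $\RR^d$ is $C^2$ on a definable open subset whose complement in that set is negligible. The number of connected components in a definable family of sets is bounded.

Work in a bounded open box contained in $\Theta$. The map $Z$ is definable and almost everywhere single valued, so $\bar z$ is $C^2$ on a definable open set $\mathcal U$ of full measure in the box. On $\mathcal U$, set
\[
v=c^T\bar x-\tfrac12\bar x^TQ\bar x,\qquad
u_\mu=\langle\theta,z_\mu\rangle-L_\mu(z_\mu),\qquad
\gamma_\mu=\frac{v-c^Tx_\mu+\frac12x_\mu^TQx_\mu}\mu.
\]
Optimality of $\bar x$, convexity of the objective and \eqref{eq:normal} give $0\le\gamma_\mu\le\nu$. Since $\nabla L_\mu(z_\mu)=\theta$, we have $\nabla u_\mu=z_\mu$ and $\partial_\mu u_\mu=-\phi(x_\mu)$. Hence $\partial_\mu[(u_\mu-v)/\mu]=\gamma_\mu/\mu$. Integrating from $\mu$ to $1$ and differentiating twice in $\theta$,
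\begin{equation}\label{eq:tame}
Jz_\mu-\nabla^2v=\mu\nabla^2(u_1-v)-\mu\int_\mu^1\nabla^2\gamma_s\,\frac{ds}s.
\end{equation}

We claim that $\nabla^2\gamma_\mu(\theta)$ stays bounded as $\mu\to0$, for almost every $\theta$. Fix a unit vector $e$ and $T>0$. The set $\{\theta\in\mathcal U:|\partial_e^2\gamma_\mu(\theta)|>T\}$ meets each line parallel to $e$ in a number of intervals which is bounded independently of $\mu$, $T$ and the line. On each interval $\partial_e^2\gamma_\mu$ has constant sign, and second differences of $\gamma_\mu$ are at most $2\nu$ in absolute value, so its length is at most $2\sqrt{2\nu/T}$. The set thus has measure $O(T^{-1/2})$, uniformly in $\mu$. The limit of $|\partial_e^2\gamma_\mu(\theta)|$ as $\mu\to0$ exists in $[0,\infty]$, and Fatou's lemma shows that it is finite almost everywhere. Finitely many directions $e$ determine the Hessian, which proves the claim.

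Now \eqref{eq:tame} gives $Jz_\mu-\nabla^2v=O(\mu\log(1/\mu))$ almost everywhere, and Theorem~\ref{th:main} identifies $\nabla^2v$ with $J\bar z$. If $\nabla\phi$ is semialgebraic, so is $\mu\mapsto\|Jz_\mu(\theta)-J\bar z(\theta)\|_\op$. Near $0$, this function then vanishes or is equivalent to a multiple of a rational power of $\mu$, and the bound just proved forces the exponent to be at least $1$. The result follows from \eqref{eq:basic}.
\end{proof}

\end{document}
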